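# A short proof of the convergence of Q-learning fictitious play

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chapman, Leslie, Rogers and Jennings showed that fictitious play converges to a connected set of Nash equilibria in potential games, two-player zero-sum games and generic $2\times n$ games, even when the rewards must be learned from noisy samples. Their proof is a reduction to the theory of chain-recurrent sets of differential inclusions, and it inherits a separate analysis for each class of games. This paper gives a short, self-contained proof of the whole theorem, for the same step sizes, exploration rates and graphical representations. The proof rests on one fact: in the limit, the weight of an action that is not a best response decays at unit rate. For $2\times n$ games, an explicit monotone function replaces the geometric study of trajectories. For potential games, a brief algebraic argument replaces Sard's theorem.

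**Key words.** Fictitious play, Q-learning, potential games, Lyapunov functions.

**AMS subject classifications.** 91A26, 91A10, 62L20

## 1. Introduction

When a large system is run by many autonomous controllers, a common design is to let them play a game whose equilibria are good operating points. Potential games [Monderer and Shapley, 1996b] suit this purpose, since the system objective can serve as the potential and fictitious play (FP) then finds an equilibrium. In applications, however, the agents often see only noisy samples of their rewards.

Chapman et al. [2011] handle this by combining FP with Q-learning and $\varepsilon$-greedy exploration. Their main result (Theorem 5.2 with Corollary 5.3) states that the beliefs form a generalised weakened fictitious play process, and that they approach a connected set of equilibria in potential, two-player zero-sum and generic $2\times n$ games. The convergence itself is imported from Leslie and Collins [2006], whose result depends in turn on several substantial papers.

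Here we prove this result directly. The argument has three parts.

1. The reward estimates converge, by one calculation that covers all the game representations.
2. Along any limit of the belief path, actions that are not best responses decay at unit rate. This gives two identities for the agents' gains from deviating, and these settle zero-sum games immediately.
3. The same identities give a monotone function in potential games and in $2\times n$ games. One level-crossing argument then finishes both cases.

Four textbook facts are used without proof: the convergence of $L^2$-bounded martingales, the Arzelà–Ascoli theorem, the fundamental theorem of calculus for Lipschitz functions, and the extension of derivations to finite field extensions in characteristic zero. No result on stochastic approximation, differential inclusions or learning in games is assumed.

Section 2 compares the proof with earlier ones, and Section 3 fixes the model. Section 4 treats the reward estimates, and Section 5 states and proves the theorem. Section 6, which the theorem does not need, records what Section 4 gives for adaptive play. Section 7 concludes.

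## 2. Related work

FP is due to Brown [1951]. With known rewards, its convergence was proved by Robinson [1951] for zero-sum games, by Monderer and Shapley [1996a,b] for potential games, and by Berger [2005] for nondegenerate $2\times n$ games. The argument of Monderer and Shapley is short, but it needs summable errors. In the present setting, the product of the step size and the exploration rate need not be summable.

The established treatment of such errors is that of Leslie and Collins [2006], completed by a uniform perturbation lemma of Swenson et al. [2017, Lemma 4.2]. One shows that the process is a perturbed solution of the best-response differential inclusion, and deduces from Benaïm et al. [2005] that its limit set is internally chain recurrent. One then locates the chain-recurrent sets in each class of games, using Sard's theorem for potential games and Berger's geometric analysis for $2\times n$ games. Recent work on the last class and its relatives is also geometric. Liang et al. [2026] reprove Berger's theorem under stronger assumptions by studying basins and separatrices. Ghosh [2026] uses area contraction for two agents with scalar actions and continuous best responses.

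Several of our ingredients are known. Passing to limits of shifted paths is the basic step of the ODE method [Kushner and Yin, 2003], and Section 4 uses standard arguments from the same subject. Lemma 5.4 is a short form of the non-escape argument, as presented by Davis et al. [2020, Theorem 3.2]; compare Benaïm et al. [2005, Proposition 3.27]. The envelope calculation and the exponential decay in zero-sum games appear in Harris [1998] and Hofbauer and Sorin [2006], and the use of the potential as a monotone function goes back to Monderer and Shapley. Lemma 5.5 adapts the folklore algebraic proof of Sard's theorem for polynomials. The reduction of a $2\times n$ game to two coordinates is Berger's. The identity (5.6), which makes his geometric analysis unnecessary, appears to be new.

## 3. Background

### 3.1. Noncooperative games

There is a finite set $N$ of agents. Agent $i$ has a finite action set $A_i$ and a reward function $r_i$ on $A=\prod_i A_i$, with $|r_i|\le\bar r$. Let $\Delta$ be the product of the agents' simplices of mixed strategies. We identify actions with unit vectors and extend functions on $A$ multilinearly to $\prod_i\mathbb R^{A_i}$. Thus $r_i(v,x_{-i})$ is defined for every vector $v\in\mathbb R^{A_i}$.

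The *gap* of agent $i$ at $x\in\Delta$ is
$$g_i(x)=\max_{a_i\in A_i}r_i(a_i,x_{-i})-r_i(x).$$
The gaps are nonnegative and Lipschitz, and $x$ is a Nash equilibrium exactly when they all vanish. A strategy $\pi_i$ is a *$\delta$-best response* to $x_{-i}$ if $g_i(\pi_i,x_{-i})\le\delta$.

### 3.2. Potential, zero-sum and generic $2\times n$ games

A game has *potential* $P:A\to\mathbb R$ if, for each $i$, the difference $P-r_i$ does not depend on $a_i$. A two-player game is *zero-sum* if $r_1+r_2=0$. In a $2\times n$ game we take $A_1=\{1,2\}$ and write
$$p=x_1(1),\qquad d_j=r_1(1,j)-r_1(2,j)\quad(j\in A_2).$$

**DEFINITION 3.1.** *A $2\times n$ game is* generic *if there is a finite set $B\subset[0,1]$, containing $0$ and $1$, such that for each $p\notin B$ agent 2 has a unique best response $j(p)$, and $d_{j(p)}\ne0$.*

This holds whenever the $n$ affine functions $p\mapsto r_2((p,1-p),j)$ are distinct and no $d_j$ is zero. It therefore holds for all rewards outside a finite union of hyperplanes. In particular, it holds in every nondegenerate game, meaning one in which no agent has a tie against a pure action.

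### 3.3. Compact representations and unknown noisy rewards

Each reward function is a finite sum of tables,
$$r_i(a)=\sum_{\gamma\in\Gamma_i}r_{i,\gamma}(a_\gamma),$$
where $a_\gamma$ lists the actions of a set $N_\gamma$ of agents. This covers the three representations of Chapman et al. [2011]. In standard normal form each agent has one table, with $N_\gamma=N$. In graphical normal form each agent has one table, and $N_\gamma$ consists of that agent and its neighbours in an undirected graph. In hypergraphical normal form an agent has one table for each of its local games. In all three cases their exploration exponent is determined by
$$J_i=\max\{|N_\gamma|: i\in N_\gamma\},$$
where $\gamma$ ranges over the tables of all agents.

When $a^t$ is played in round $t=1,2,\dots$, agent $i$ observes $a^t_\gamma$ and
$$R^t_{i,\gamma}=r_{i,\gamma}(a^t_\gamma)+e^t_{i,\gamma}$$
for each $\gamma\in\Gamma_i$. Conditionally on the earlier rounds and on $a^t$, the noise $e^t_{i,\gamma}$ has mean zero and variance bounded by a constant.

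## 4. Convergence of the reward estimates

Starting from arbitrary values, the agents update their estimates by
$$Q^{t+1}_{i,\gamma}(a_\gamma)=Q^t_{i,\gamma}(a_\gamma)+\frac{I\{a^t_\gamma=a_\gamma\}}{(c_\lambda+\#^t(a_\gamma))^{\rho_\lambda}}\big(R^t_{i,\gamma}-Q^t_{i,\gamma}(a_\gamma)\big).\tag{4.1}$$
Here $c_\lambda>0$, $\rho_\lambda\in(1/2,1]$, and $\#^t(a_\gamma)$ counts the plays of $a_\gamma$ in rounds $1,\dots,t$. Put
$$Q_i^t(a)=\sum_{\gamma\in\Gamma_i}Q^t_{i,\gamma}(a_\gamma),\qquad \eta^t=\max_{i,a}|Q_i^t(a)-r_i(a)|.$$
By averaging, $\eta^t$ also bounds the error at every mixed profile.

**LEMMA 4.1.** *If almost surely every $a_\gamma$ is played infinitely often, then $\eta^t\to0$ almost surely.*

*Proof.* Fix one table entry. Its error satisfies $w_{t+1}=(1-\ell_t)w_t+\ell_te_t$, where $\ell_t\in[0,1]$ is the fraction in (4.1) and $e_t$ is the noise. The nonzero $\ell_t$ are the numbers $(c_\lambda+k)^{-\rho_\lambda}$, $k\ge1$. Hence $\sum\ell_t=\infty$, while $\sum\ell_t^2$ is bounded by a constant.

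Since $\ell_t$ is determined before $e_t$ is drawn, the partial sums of $\sum\ell_te_t$ form an $L^2$-bounded martingale. Almost surely, then, the tails $Z_t=\sum_{k\ge t}\ell_ke_k$ exist and tend to zero. Now
$$w_{t+1}+Z_{t+1}=(1-\ell_t)(w_t+Z_t)+\ell_tZ_t.$$
Iterating from round $m$ and using $\prod_{t\ge m}(1-\ell_t)=0$ gives $\limsup_t|w_t|\le\sup_{k\ge m}|Z_k|$. Let $m\to\infty$. □

**LEMMA 4.2.** *Suppose that, given the past, the agents choose independently, and that from some fixed round onwards each action of agent $i$ has probability at least $c\,t^{-1/J_i}$, where $c>0$. Then $\eta^t\to0$ almost surely.*

*Proof.* We have $J_i\ge|N_\gamma|$ for $i\in N_\gamma$. So for large $t$ each $a_\gamma$ has conditional probability at least $C/t$, where $C=c^{|N_\gamma|}$. For large $m$, the probability that it is never played from round $m$ onwards is at most $\prod_{t\ge m}(1-C/t)=0$. Apply Lemma 4.1. □

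## 5. Fictitious play with learned rewards

### 5.1. The process and the theorem

Given beliefs $\sigma^t\in\Delta$, call an action of agent $i$ *greedy* if it maximises $Q^t_i(\cdot,\sigma^t_{-i})$. Fix $c_\alpha,c_\varepsilon>0$ and $\rho_\alpha\in(1/2,1]$, and put
$$\alpha^t=(c_\alpha+t)^{-\rho_\alpha},\qquad\varepsilon^t_i=\min\{1,c_\varepsilon t^{-1/J_i}\}.$$
Let $\beta_i^t$ spread probability $1-\varepsilon_i^t$ evenly over the greedy actions and $\varepsilon_i^t$ evenly over the others. If every action is greedy, let $\beta_i^t$ be uniform.

**DEFINITION 5.1.** *In* Q-learning FP*, the agents draw $a_i^t$ from $\beta_i^t$, independently given the past. The estimates follow (4.1), and from an arbitrary $\sigma^1\in\Delta$ the beliefs follow*
$$\sigma^{t+1}=(1-\alpha^{t+1})\sigma^t+\alpha^{t+1}a^t.$$

Write $a^t=\beta^t+M^{t+1}$. Since $\alpha^t\to0$ and $\sum\alpha^t=\infty$, the beliefs form a *generalised weakened fictitious play* (GWFP) process [Leslie and Collins, 2006] provided two conditions hold. First, each $\beta_i^t$ must be a $\delta^t$-best response to $\sigma^t_{-i}$, with $\delta^t\to0$. Second, the sums of $\alpha^{t+1}M^{t+1}$ over blocks of consecutive rounds of bounded total step size must tend uniformly to zero as the blocks recede. Convergence of the series $\sum\alpha^{t+1}M^{t+1}$ is enough for the second condition.

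**THEOREM 5.2** (Chapman et al. [2011])**.** *Q-learning FP almost surely has the following properties.*

*(a) In every game, $\eta^t\to0$ and the beliefs form a GWFP process.*

*(b) In a potential game, a two-player zero-sum game or a generic $2\times n$ game, the set $L$ of limit points of $(\sigma^t)$ is a connected set of Nash equilibria, and $\operatorname{dist}(\sigma^t,L)\to0$.*

*Proof of (a).* Once $\varepsilon_i^t\le1/2$, every action of agent $i$ has probability at least $\varepsilon_i^t/|A_i|$. Lemma 4.2 therefore gives $\eta^t\to0$. A greedy action is a $2\eta^t$-best response, and every action is a $2\bar r$-best response, so we may take $\delta^t=2\eta^t+2\bar r\max_i\varepsilon_i^t$. Finally, the $M^{t+1}$ are bounded martingale differences and $\sum(\alpha^t)^2<\infty$, so $\sum\alpha^{t+1}M^{t+1}$ converges almost surely. □

### 5.2. Limit paths

Put $h_t=-\log(1-\alpha^{t+1})$. Since $h_t/\alpha^{t+1}\to1$, we have $\sum h_t=\infty$ and $\sum h_t^2<\infty$. As above, almost surely
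$$\eta^t\to0\qquad\text{and}\qquad\sum_th_tM^{t+1}\text{ converges}.\tag{5.1}$$
Fix an outcome satisfying (5.1). The rest of the proof is deterministic.

Lay the rounds end to end on $[0,\infty)$, giving round $t$ length $h_t$, and set $u(s)=a^t$ during round $t$. Let $y$ be the continuous solution of
$$\dot y=u-y,\qquad y(0)=\sigma^1.\tag{5.2}$$
During round $t$, the point $y$ runs along the segment from $\sigma^t$ to $\sigma^{t+1}$, and the lengths of these segments tend to zero. Thus $y$ is a Lipschitz path in $\Delta$, and $L=\bigcap_T\overline{y([T,\infty))}$. This is a nested intersection of compact connected sets, so $L$ is compact and connected. Compactness of $\Delta$ gives $\operatorname{dist}(\sigma^t,L)\to0$. It remains to show that the gaps vanish on $L$.

A *limit path* is a locally uniform limit $x:\mathbb R\to L$ of shifts $y(s_k+\cdot)$ with $s_k\to\infty$. By the Arzelà–Ascoli theorem, every sequence $s_k\to\infty$ has a subsequence that yields a limit path. In particular, every point of $L$ is $x(0)$ for some limit path. Limit paths are Lipschitz, and so are the functions $g_i(x(s))$, which we abbreviate to $g_i$.

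**LEMMA 5.3.** *Along a limit path, the following hold for every $i$ and almost every $s$. The vector $b_i=x_i+\dot x_i$ has coordinate sum $1$ and is supported on best responses to $x_{-i}$. Moreover*
$$r_i(\dot x_i,x_{-i})=g_i,\tag{5.3}$$
*and, if there are two agents,*
$$\dot g_i=r_i(\dot x_1,\dot x_2)-g_i.\tag{5.4}$$

*Proof.* The coordinates of $x_i$ sum to $1$, so those of $\dot x_i$ sum to $0$. Suppose $a_i$ is not a best response at $x(s)$. Then there are $\kappa>0$ and a compact interval $I$ around $s$ on which $a_i$ earns at least $2\kappa$ less than a best response.

Let $T_k$ be the set of rounds that meet $s_k+I$. These rounds are consecutive, their total length is bounded, and $\min T_k\to\infty$. For large $k$ and all $t\in T_k$, the shortfall of $a_i$ against $\sigma^t_{-i}$ is at least $\kappa>2\eta^t$, so $a_i$ is not greedy. The time for which it is played during $s_k+I$ is therefore at most
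$$\sum_{t\in T_k}h_t\,I\{a_i^t=a_i\}\le\sum_{t\in T_k}h_t\varepsilon_i^t+\sum_{t\in T_k}h_tM_i^{t+1}(a_i),$$
which tends to zero by (5.1). Integrating (5.2) over subintervals of $s_k+I$ and letting $k\to\infty$ gives $\dot x_i(a_i)=-x_i(a_i)$ on $I$. This proves the claim about the support of $b_i$. It follows that $r_i(b_i,x_{-i})=\max_{a_i}r_i(a_i,x_{-i})$, which is (5.3).

For (5.4), take $i=1$ and put $m(s)=\max_{a_1}r_1(a_1,x_2(s))$. Consider a time at which $m$ and $x$ are differentiable. If $a_1$ is a best response then, the nonnegative function $m-r_1(a_1,x_2)$ vanishes at that time, so $\dot m=r_1(a_1,\dot x_2)$. Summing with weights $b_1(a_1)$ gives
$$\dot m=r_1(x_1,\dot x_2)+r_1(\dot x_1,\dot x_2).$$
By (5.3), $\frac{d}{ds}r_1(x)=g_1+r_1(x_1,\dot x_2)$. Subtracting proves (5.4). The case $i=2$ is symmetric. □

**LEMMA 5.4.** *Let $W:\Delta\to\mathbb R$ be continuous and let $C\subset\mathbb R$ be countable. Suppose that $W$ is nondecreasing along every limit path, and that whenever it is constant along one for a positive length of time, its value lies in $C$. Then $W$ is constant on $L$.*

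*Proof.* Otherwise choose $\min_LW<c'<c<\max_LW$ with $c\notin C$. The function $W(y(s))$ falls from above $c$ to below $c'$ at arbitrarily late times. In the $k$th such fall, let $s_k$ be the last time at which it equals $c$. Since $W\circ y$ is uniformly continuous, the remaining descent to $c'$ takes at least some fixed time $\theta>0$. So $W\circ y\le c$ on $[s_k,s_k+\theta]$.

A limit path obtained from $(s_k)$ has $W(x(0))=c$ and $W(x(s))\le c$ on $[0,\theta]$. By monotonicity it has $W=c$ on $[0,\theta]$, contradicting $c\notin C$. □

### 5.3. Convergence to equilibrium

For potential games, the following lemma supplies the set $C$.

**LEMMA 5.5.** *A potential $P$ takes only countably many values at Nash equilibria.*

*Proof.* Let $K$ be the countable field generated over $\mathbb Q$ by the numbers $P(a)$, $a\in A$. It suffices to show that $c=P(x)$ is algebraic over $K$ for every equilibrium $x$.

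Suppose not, and let $E$ be the field generated over $K$ by the coordinates of $x$. There is a derivation $D:E\to E$, that is, an additive map obeying the product rule, which vanishes on $K$ and has $Dc=1$. To obtain it, complete $c$ to a transcendence basis of $E$ over $K$ and take $\partial/\partial c$ on the field of rational functions in that basis. This derivation extends to the finite extension $E$, since the characteristic is zero [Lang, 2002, Chapter VIII, §5]. The product rule now gives
$$Dc=\sum_i\sum_{a_i}P(a_i,x_{-i})\,D\big(x_i(a_i)\big)=c\sum_iD\Big(\sum_{a_i}x_i(a_i)\Big)=c\sum_iD(1)=0.$$
The second equality holds because, at an equilibrium, either $x_i(a_i)=0$ or $P(a_i,x_{-i})=c$. This contradicts $Dc=1$. □

*Proof of Theorem 5.2(b).* It suffices to show that all gaps vanish along every limit path. Identities involving derivatives are understood almost everywhere.

**Zero-sum games.** Adding (5.4) for the two agents shows that $G=g_1+g_2$ satisfies $\dot G=-G$. Hence $G(s)=G(0)e^{-s}$ on all of $\mathbb R$. Since $G$ is bounded, it is zero.

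**Potential games.** The coordinates of $\dot x_i$ sum to zero and $P-r_i$ does not depend on $a_i$. So (5.3) gives
$$\frac{d}{ds}P(x)=\sum_iP(\dot x_i,x_{-i})=\sum_ir_i(\dot x_i,x_{-i})=\sum_ig_i.\tag{5.5}$$
Thus $P$ is nondecreasing along limit paths, and it is constant on an interval only if the path consists of equilibria there. By Lemmas 5.4 and 5.5, $P$ is constant on $L$. Then (5.5) shows that all gaps vanish.

**Generic $2\times n$ games.** For $p\notin B$ put $f(p)=d_{j(p)}$. This is a step function, because a unique best response is locally constant. Define
$$F(p)=\int_0^pf(q)\,dq,\qquad W=F(p)-g_1,\qquad z=\sum_jd_jx_2(j).$$
Thus $z$ is the advantage of agent 1's first action over its second. Since $\dot x_1=(\dot p,-\dot p)$, Lemma 5.3 says that
$$\dot pz=g_1,\qquad\dot p\dot z=\dot g_1+g_1,\qquad z+\dot z=f(p)\ \text{ when }p\notin B.$$

We claim that $\frac{d}{ds}F(p)=\dot p(z+\dot z)$. When $p\notin B$ this is the chain rule. When $\dot p=0$ both sides vanish, because $F$ is Lipschitz. The remaining times, at which $p\in B$ and $\dot p\ne0$, are isolated from one another and hence countable. Therefore $\frac{d}{ds}F(p)=\dot g_1+2g_1$, that is,
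$$\dot W=2g_1.\tag{5.6}$$

Suppose $W$ is constant on an interval of positive length. Then $g_1=0$ there. If $p\notin B$ at some time in the interval, the same holds on a subinterval. On that subinterval $0<p<1$ and $g_1=0$ force $z=0$, so $f(p)=z+\dot z=0$, contrary to genericity. Hence $p\in B$ throughout the interval, and $W=F(p)$ lies in the finite set $F(B)$.

By Lemma 5.4, $W$ is constant on $L$. The preceding paragraph now applies to the whole of any limit path. It shows that $g_1=0$ and that $p$ stays in the finite set $B$, so $p$ is constant. With $\dot x_1=0$, equation (5.4) becomes $\dot g_2=-g_2$. Boundedness on $\mathbb R$ gives $g_2=0$, as in the zero-sum case. □

## 6. Adaptive play with learned rewards

Chapman et al. [2011, Theorem 6.3] also observe that learning the rewards does not alter the long-run behaviour of adaptive play [Young, 1993] and two of its variants. Their argument is already short. We record a precise form of it to show that it needs only Section 4.

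In these processes the state $H^t$ consists of a fixed number of the most recent joint actions. A revising agent samples from $H^t$, forms a distribution $\mu$ on $A_{-i}$ from the sample, and plays $\varepsilon^t$-greedily with respect to $Q_i^t(\cdot,\mu)$. Only finitely many $\mu$ can occur. In standard and payoff-based adaptive play all agents revise. In spatial adaptive play one uniformly chosen agent revises and the others repeat their actions. Let $\varepsilon^t$ be either a constant in $(0,1)$ or $\min\{1,c_\varepsilon t^{-1/|N|}\}$.

**PROPOSITION 6.1.** *Almost surely, from some round onwards every greedy action is a true best response to the sample. Suppose also that best responses to samples are unique. Then the total variation distance between the law of $(H^t)_{t\ge T}$ and that of the known-reward process started from $H^T$ in round $T$ tends to zero as $T\to\infty$.*

*Proof.* Divide the rounds into blocks of length $|N|$. For some $C>0$ and all large $k$, each joint action occurs in the $k$th block with conditional probability at least $C/k$. (In the spatial variant, let the agents be chosen in turn.) As in Lemma 4.2, it follows that $\eta^t\to0$ almost surely.

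Choose $\kappa>0$ below all the positive differences $r_i(a_i,\mu)-r_i(a_i',\mu)$. When $2\eta^t<\kappa$, greedy actions are best responses, and under uniqueness the two notions coincide. Run both processes from round $T$ with the same random choices. They agree on the event that $2\eta^t<\kappa$ for all $t\ge T$, and the probability of this event tends to one. □

Uniqueness is stated explicitly because an arbitrarily small estimation error can break an exact tie. The properties of the known-reward processes that Chapman et al. import for their Corollary 6.4 are not examined here.

## 7. Conclusions

The convergence of Q-learning FP needs only the two probabilistic facts in (5.1) and the two identities (5.3) and (5.4). These give $\dot G=-G$ in zero-sum games, $\dot P=\sum_ig_i$ in potential games and $\dot W=2g_1$ in generic $2\times n$ games. The proof never uses the rate at which the reward estimates converge, so it applies unchanged to any almost surely consistent estimator computed from past play.
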